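# Minimax Campbell Redundancy after Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** A block of $n$ letters from an unknown source on $k$ letters is compressed under Campbell's exponential cost with a fixed parameter $\lambda>0$. Code lengths are ideal (non-integer), and both encoder and decoder have seen the preceding $m$ letters. For memoryless sources, the minimax redundancy vanishes if and only if $m/n^{1+\lambda}\to\infty$, and we determine it up to a vanishing term when $1\ll m\ll n^{1+\lambda}$. For stationary Markov sources of fixed order $r$ and $m=e^{\rho n+o(n)}$ with $\rho>0$, there is a threshold in $\rho$, equal to $\lambda$ times the capacity of a run-length constraint. The redundancy is $\frac12(k-1)(k^r-2)\log n+O(\log\log n)$ below the threshold and vanishes above it. The threshold is positive unless $k=2$ and $r=1$.

## I. Introduction

A compressor that does not know its source pays for that ignorance in code length. For memoryless sources on $k$ letters, the minimax excess in the expected length of a block of $n$ letters is $\frac{k-1}{2}\log n+O(1)$ [1]. The usual remedy is a training sequence shared by the encoder and the decoder. With $m$ training letters, the penalty falls to about

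$$\frac{k-1}{2}\log\Big(1+\frac nm\Big).\tag{1}$$

Precise statements in several regimes are due to Krichevskiy [2], Beirami and Fekri [3], and Bondaschi and Gastpar [4]; see also [5]. Memory changes little. Han, Jana and Wu [6] show that Markov sources of fixed order can be predicted with relative entropy risk $O(m^{-1}\log m)$, without any mixing assumption. Hence $m\gg n\log n$ past letters remove the redundancy.

A designer who is averse to long codewords replaces the expected length by Campbell's cost [7],

$$\frac1\lambda\log\mathbb E\big[e^{\lambda\,\ell(Y)}\big],\qquad\lambda>0.\tag{2}$$

Its minimum is the Rényi entropy of order $1/(1+\lambda)$. Merhav [8] shows that universal codes attain this minimum to first order, and Sundaresan [9] identifies the divergence that measures the excess. Yagli, Altuğ and Verdú [10] prove that, for memoryless sources, the minimax excess equals the minimax Rényi divergence of order $1+\lambda$. They evaluate it as

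$$\frac{k-1}{2}\log\frac{n}{2\pi(1+\lambda)^{1/\lambda}}+\log\frac{\Gamma^k(1/2)}{\Gamma(k/2)}+o(1).\tag{3}$$

In (3), risk aversion moves only the constant term.

We ask how much training it takes to remove the redundancy (3). The question fits Sundaresan's general formulation with side information, but its asymptotics do not seem to have been studied. The closest work is [4], which introduces the minimax Rényi divergence conditioned on training data and proves a regret-capacity theorem for it. In view of [10], one might expect that quantity to give the answer. It does not: it stays within a constant of (1), whereas the redundancy under Campbell's cost is

$$\frac{k-1}{2}\log\Big(1+\frac{n}{m^{1/(1+\lambda)}}\Big)+O(1).\tag{4}$$

Thus $m$ training letters do the work of only $m^{1/(1+\lambda)}$. A letter of probability $1/m$ can be missed in training, yet it has frequency of order $m^{-1/(1+\lambda)}$ in the blocks that dominate (2). We also find the counterpart of the constant in (3), in which the normalizer of Jeffreys' prior gives way to the norm of a Poisson kernel.

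For Markov sources the effect is much larger, because one unseen transition can lead to a whole unseen part of the chain. For example, for first-order chains on $k\ge3$ letters, $m=\lfloor a^n\rfloor$ past letters leave a redundancy asymptotic to $\frac12(k-1)(k-2)\log n$ for every $a\in(1,(k-1)^\lambda)$. For $a>(k-1)^\lambda$, the redundancy vanishes.

Section II fixes the notation, Section III states the results, and Section IV proves them. The auxiliary lemmas are in the Appendices.

## II. Notation and Definitions

Fix $\mathcal Y=\{1,\dots,k\}$ with $k\ge2$, fix $\lambda\in(0,\infty)$, and put

$$d=k-1,\qquad p=1+\lambda,\qquad\alpha=1/p,\qquad s=nm^{-\alpha}.$$

Logarithms are natural. The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $k,\lambda$ and, for Markov sources, on $r,\rho$. The word consisting of $m$ copies of the letter $k$ is $\mathbf k^m$.

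Let $X$ be $m$ consecutive letters of the source, $Y$ the next $n$ letters, and $P$ their joint law. A *code* is a function $Q(y|x)\ge0$ with $\sum_yQ(y|x)\le1$ for every $x$. Its lengths are $-\log Q(y|x)$. Rounding them up to whole bits adds at most one bit to (2), and we work with the ideal lengths throughout.

For $W\ge0$, Hölder's inequality gives

$$\sum_yW(y)Q(y|x)^{-\lambda}\ge\Big(\sum_yW(y)^{1/p}\Big)^p,\tag{5}$$

with equality when $Q(\cdot|x)$ is the distribution proportional to $W^{1/p}$. So the least cost for a known source is Arimoto's conditional entropy $\frac1\lambda\log Z$ [11], where

$$S(x)=\sum_yP(y|x)^\alpha,\qquad Z=\sum_xP(x)S(x)^p.$$

Note that $1\le S(x)^p\le k^{\lambda n}$ and $Z\ge1$. The *scaled law* $\widetilde P$ is defined by

$$\widetilde P(x)=\frac{P(x)S(x)^p}{Z},\qquad\widetilde P(y|x)=\frac{P(y|x)^\alpha}{S(x)},\qquad\text{so that}\quad\widetilde P(x,y)=\frac{P(x,y)}{Z\,\widetilde P(y|x)^\lambda}.\tag{6}$$

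The redundancy of $Q$ is $\frac1\lambda\log\Phi(Q,P)$, where

$$\Phi(Q,P)=\frac{\mathbb E[Q(Y|X)^{-\lambda}]}{Z}=\widetilde{\mathbb E}\bigg[\Big(\frac{\widetilde P(Y|X)}{Q(Y|X)}\Big)^\lambda\bigg].\tag{7}$$

We write $R_\lambda(n|m)$ for $\inf_Q\sup_P\frac1\lambda\log\Phi(Q,P)$ when $P$ ranges over memoryless sources. We write $R^{(r)}_\lambda(n|m)$ when $P$ ranges over stationary Markov sources of order $r\ge1$ with positive transition probabilities, which may be arbitrarily small.

*Memoryless sources.* Let the letter distribution be $\theta$, and put $\phi_i=\theta_i^\alpha/\sum_j\theta_j^\alpha$. Under $\widetilde P$, the words $X\sim\theta^m$ and $Y\sim\phi^n$ are independent. Therefore

$$\Phi(Q,\theta)=\mathbb E\exp\big(\lambda D_p(\phi^n\|Q(\cdot|X))\big),\tag{8}$$

where $D_p(P\|Q)=\frac1\lambda\log\sum P^pQ^{-\lambda}$ is the Rényi divergence. Let $N_i$ and $T_i$ count the letter $i$ in $X$ and $Y$, respectively. Put

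$$\gamma(t)=\frac{t^te^{-t}}{t!},\qquad\kappa(t,\mu)=t\log\frac t\mu-t+\mu\ \ge(\sqrt t-\sqrt\mu)^2.$$

Then $\gamma(t)\le(2\pi t)^{-1/2}$, with asymptotic equality, and

$$\widetilde P(T=t)=\frac1{\gamma(n)}\prod_{i=1}^k\gamma(t_i)e^{-\kappa(t_i,n\phi_i)}.\tag{9}$$

*Markov sources.* Let $G$ be the de Bruijn graph. Its $q=k^r$ states are the words of length $r$, and its $kq$ edges are the words of length $r+1$. Let $M_e$ be the transition probability along the edge $e$, and let $A$ be the $q\times q$ matrix with entries $A_e=M_e^\alpha$. The norm $\|\cdot\|$ is the largest absolute row sum.

The training sequence is a path of $m'=m-r$ steps ending at a state $x_0$. The block is a path of $n$ steps from $x_0$. Their edge counts are $N_e$ and $T_e$, and $N_i,T_i$ are the sums of these counts over the edges leaving $i$.

The *weight* of a path is the product of the $A_e$ along it. Let $S_l(i)$ be the total weight of the paths of length $l$ from $i$. Since $S(x)=S_n(x_0)\ge1$, the $\widetilde P(\cdot|x)$-probability of a set of blocks is at most its weight.

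## III. Statement of the Results

Theorem 1 gives the order of the redundancy for all lengths, and Theorem 2 gives its constant term. Theorem 3 treats sources with memory.

**Theorem 1** (*Effective Length of the Training Sequence*). For all $n,m\ge1$, with $s=nm^{-1/(1+\lambda)}$,

$$c\log(1+s)\le R_\lambda(n|m)\le C\log(1+s),\qquad\Big|R_\lambda(n|m)-\frac{k-1}2\log(1+s)\Big|\le C.$$

In particular, $R_\lambda(n|m)\to0$ if and only if $m/n^{1+\lambda}\to\infty$.

Let $\nu(dv)=v^{-1/2}dv$ on $(0,\infty)$, and define

$$K_j(v)=\Big(\frac{e^{-v^p}v^{pj}}{j!}\Big)^{1/p},\qquad\Lambda=\sup\bigg\{\sum_{j=0}^\infty\Big(\int fK_j\,d\nu\Big)^p:\ f\ge0,\ \int f^p\,d\nu=1\bigg\}.\tag{10}$$

Thus $K_j(v)^p$ is a Poisson probability, and $\Lambda^{1/p}$ is the norm of an operator from $L^p(\nu)$ to $\ell^p$. It depends only on $\lambda$. We do not have a closed form for it.

**Theorem 2** (*Asymptotic Behavior for Memoryless Sources*). We have $0<\Lambda<\infty$. If $m\to\infty$ and $m/n^{1+\lambda}\to0$, then

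$$R_\lambda(n|m)=\frac{k-1}2\log\frac{n}{2\pi(1+\lambda)^{1/\lambda}\,m^{1/(1+\lambda)}}+\frac{k-1}\lambda\log\Lambda+o(1).$$

The converse uses only sources within $O(1/m)$ of a vertex of the simplex, where the training counts are nearly Poisson. Krichevskiy [2] found this regime to be decisive for additive estimators. The code is a weighted form of Shtarkov's [12]. As in [1] and [10], it receives extra weight near the boundary.

For Markov sources, let $\sigma$ be the positive root of

$$z^r=(k-1)(z^{r-1}+\dots+z+1),\qquad\text{and put}\quad\Delta=(k-1)(k^r-2).$$

Then $\log\sigma$ is the capacity of the constraint that forbids $r$ consecutive copies of one given letter. The number $\Delta$ is only $2(k-1)$ less than the number of parameters of the source.

**Theorem 3** (*Threshold for Markov Sources*). Fix $r\ge1$, and let $n\to\infty$ with $\frac1n\log m\to\rho\in(0,\infty)$.

1. If $\rho<\lambda\log\sigma$, then for large $n$,
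$$\frac\Delta2\log n-C\le R^{(r)}_\lambda(n|m)\le\frac\Delta2\log n+\log\log n+C.$$
2. If $\rho>\lambda\log\sigma$, then $R_\lambda^{(r)}(n|m)=O(1/n)$.

The converse hides a chain behind an almost absorbing state, a device that we take from [6]. Here the probability of leaving that state is exponentially small, and the exponential cost makes up for it. Theorem 3 does not cover $\rho=\lambda\log\sigma$ or subexponential $m$. For binary first-order chains $\sigma=1$, so only its second part applies.

**Example** (*Binary sources with $\lambda=1$*). For memoryless sources, a training sequence as long as the block leaves $\frac14\log n+O(1)$, half of the untrained redundancy. Removing the rest requires $m\gg n^2$. Since $\sum_jK_j(u)K_j(v)=e^{-(u-v)^2/2}$, the constant $\Lambda$ is the norm of this Gaussian kernel on $L^2(\nu)$. For second-order chains, $\sigma$ is the golden ratio. With $m=\lfloor1.61^n\rfloor$ the redundancy is $\log n+O(\log\log n)$, and with $m=\lfloor1.62^n\rfloor$ it vanishes.

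## IV. Proofs

### A. Proof of Theorem 1

Write $R=R_\lambda(n|m)$. The theorem follows from the next four bounds.

*1) $R\ge c\min\{s,1\}$.* We may assume that each $Q(\cdot|x)$ sums to one. Consider $\theta=(\frac1{2m},0,\dots,0,1-\frac1{2m})$. It produces $X=\mathbf k^m$ with probability at least $1/2$. Also $\phi_1\ge m^{-\alpha}/4$, so

$$t:=1-\phi^n(\mathbf k^n)\ge c\min\{s,1\}.$$

Let $b=1-Q(\mathbf k^n|\mathbf k^m)$. If $b\ge t/2$, the source that emits only $k$ has redundancy $-\log(1-b)\ge t/2$. Otherwise,

$$D_p(\phi^n\|Q(\cdot|\mathbf k^m))\ge(\sqrt t-\sqrt b)^2\ge ct,$$

because $D_p$ dominates the squared Hellinger distance. Then (8) gives $\Phi(Q,\theta)\ge\frac12(1+e^{\lambda ct})\ge e^{\lambda ct/2}$.

*2) $R\ge\frac d2\log s-C$.* Consider the sources for which $\sqrt{n\phi_i}$ is an integer multiple of $3\sqrt d$ and $\phi_i\le c_0m^{-\alpha}$, for each $i\le d$. There are at least $cs^{d/2}$ of them. Since $\theta_i\le(\phi_i/\phi_k)^{1/\alpha}$, a small $c_0$ ensures that each produces $X=\mathbf k^m$ with probability at least $1/2$.

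For distinct such sources, the events $\{|\sqrt{T_i}-\sqrt{n\phi_i}|<\sqrt{2d}\ \text{ for all }i\le d\}$ are disjoint. Each has probability at least $1/2$ under its own $\phi^n$, because $\widetilde{\mathbb E}(\sqrt{T_i}-\sqrt{n\phi_i})^2\le1$. Now apply (8) and Lemma 1 in Appendix A.

*3) $R\le Cs$ for small $s$.* Put $u_i=m\theta_i$ and $\xi=1+\max_i|\sqrt{N_i}-\sqrt{u_i}|$. The Chernoff bound and $\kappa(t,\mu)\ge(\sqrt t-\sqrt\mu)^2$ give

$$P(\xi\ge1+t)\le2ke^{-t^2},\qquad\text{and hence}\quad\mathbb Ee^{\xi^2/4}\le C.\tag{11}$$

Use the code $\psi^n$ with $\psi_i\propto((N_i+1)/m)^\alpha$. By Lemma 2 in Appendix A,

$$\lambda D_p(\phi^n\|\psi^n)\le s\sum_ih\big(u_i^\alpha,(N_i+1)^\alpha\big)\le C_1s\,\xi^2.$$

If $4C_1s\le1$, Jensen's inequality and (11) give $\Phi\le C^{4C_1s}$.

*4) $R\le\frac d2\log(1+s)+C$.* For $n\ge n_0$ this follows from Lemma 3 in Appendix B. For $n<n_0$, the uniform code has redundancy at most $n_0\log k$. ∎

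Steps 2 and 4 never use the relation $\alpha p=1$. Running them with $\alpha=1$ and $p$ unchanged replaces $\phi$ by $\theta$ in (8). This proves the claim in Section I that the minimax conditional Rényi divergence is within a constant of (1).

### B. Proof of the Converse of Theorem 2

Both $m$ and $s$ tend to infinity. With $\Psi_s=(s/2\pi)^{\lambda/2}p^{-1/2}$, the theorem states that $e^{\lambda R}/\Psi_s^d\to\Lambda^d$.

Let $f\ge0$ be continuous, with compact support in $(0,\infty)$ and $\int f^pd\nu=1$. Draw $v_1,\dots,v_d$ independently from $f^pd\nu$, and take the source with $\phi_i=m^{-\alpha}v_i$ for $i\le d$. Then $m\theta_i\to v_i^p$ uniformly. Average (8) over this prior, apply (5), and group the words by their first $d$ letter counts:

$$e^{\lambda R}\ge\sum_j\bigg[\sum_t\Big(\int P(N=j)\,\widetilde P(T=t)^p\prod_{i\le d}f(v_i)^p\nu(dv_i)\Big)^{1/p}\bigg]^p.\tag{12}$$

Fix $j\in\mathbb Z_{\ge0}^d$, $\tau\in(0,\infty)^d$ and $z\in\mathbb R^d$. Set $t_i=\lceil s\tau_i\rceil$ and $v_i=(t_i+z_i\sqrt{t_i})/s$. In (9) we have $\gamma(t_k)/\gamma(n)\to1$ and $\kappa(t_k,n\phi_k)=O(s/n)\to0$. Therefore

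$$P(N=j)\to\prod_{i\le d}K_{j_i}(\tau_i)^p,\qquad\widetilde P(T=t)\sim\prod_{i\le d}\frac{e^{-z_i^2/2}}{\sqrt{2\pi s\tau_i}},\qquad\nu(dv_i)\sim\frac{dz_i}{\sqrt s}.$$

By Fatou's lemma in $z$, the integral in (12) is at least

$$(1+o(1))\prod_{i\le d}\Big(\frac{f(\tau_i)K_{j_i}(\tau_i)}{\sqrt{2\pi s\tau_i}}\Big)^p\Big(\frac{2\pi}{ps}\Big)^{1/2}.$$

Write the sum over positive $t$ as $s^d\int d\tau$. Fatou's lemma in $\tau$, and then in $j$, gives

$$\liminf\frac{e^{\lambda R}}{\Psi_s^d}\ge\bigg[\sum_{j=0}^\infty\Big(\int fK_j\,d\nu\Big)^p\bigg]^d.$$

By density in $L^p(\nu)$ and Fatou's lemma, such $f$ suffice in (10). So the lower limit is at least $\Lambda^d$. Theorem 1 now shows that $\Lambda<\infty$, and positivity is clear. ∎

### C. Proof of the Achievability of Theorem 2

Fix $\epsilon\in(0,1)$ and a large number $B$. Suppose first that two coordinates of $\theta$ exceed $B^p/m$. Then the code $Q^\circ$ of Lemma 3 satisfies

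$$\Phi(Q^\circ,\theta)\le C(1+s)^{\lambda(d-1)/2}(1+sB^{-\lambda})^{\lambda/2}.$$

Choose $B$ so that, for large $s$, this is at most $\epsilon^\lambda\Psi_s^d\Lambda^d$. It remains to design a code for the sources near the vertices.

*The weights.* Let

$$\omega(v)=\frac{2\epsilon}{\pi\sqrt\delta}\Big(1+\frac v\delta\Big)^{-2},\qquad\text{so that}\quad\int\omega\,d\nu=\epsilon.$$

Choose $\delta$ so small that $\omega(0)^{-\lambda}\le p^{-1/2}\Lambda$. Then choose $J$ so that a Poisson variable of mean $B^p$ exceeds $J$ with probability at most $\epsilon\,\omega(B)^\lambda$. Take $w_0,\dots,w_J$ from Lemma 4 in Appendix C, set $w_j=0$ for $j>J$, and put $W_j=w_j+\omega$. The function $\Theta(v)=\sum_jK_j(v)^pW_j(v)^{-\lambda}$ satisfies

$$\Theta(v)\le\Lambda+\epsilon\quad(0<v\le B),\qquad\Theta(0)\le p^{-1/2}\Lambda.\tag{13}$$

There are finitely many distinct $W_j$, and each is continuous and $O(v^{-2})$. By convergence of Riemann sums, for large $s$ and all $j$,

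$$\sum_{t\ge0}\gamma(t)W_j(t/s)\le U:=(1+2\epsilon)\sqrt{s/2\pi}.$$

*The code.* It follows that

$$Q_k(y|x)=\binom{n}{T_1\cdots T_k}^{-1}\prod_{i\le d}\frac{\gamma(T_i)W_{N_i}(T_i/s)}{U}$$

is a code. Define $Q_l$ in the same way with the letter $l$ in the role of $k$, and put $Q^*=\sum_l\frac{N_l+1}{m+k}Q_l$.

*Its cost.* Take any sequence of sources with at most one coordinate above $B^p/m$. After passing to a subsequence and relabeling, $(m\theta_i)^\alpha\to v_i\in[0,B]$ for $i\le d$. By (7) and (9),

$$\Phi(Q^*,\theta)\le U^{\lambda d}\,\widetilde{\mathbb E}\bigg[\Big(\frac{m+k}{N_k+1}\,\frac{\gamma(T_k)}{\gamma(n)}\Big)^\lambda\prod_{i\le d}\frac{e^{-\lambda\kappa(T_i,n\phi_i)}}{W_{N_i}(T_i/s)^\lambda}\bigg].\tag{14}$$

When $v_i=0$, bound the exponential by one. The remaining quantities converge jointly in distribution:

- The factor in front of the product tends to $1$, and $T_i/s\to v_i$.
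- The $N_i$ are independent of $T$, and they tend to independent Poisson variables with means $v_i^p$.
- For $v_i>0$, we have $n\phi_i\to\infty$ and $\phi_i\to0$. By the central limit theorem, the variables $2\kappa(T_i,n\phi_i)$ tend to independent $\chi^2_1$ variables.

Every factor in (14) has bounded moments of all orders. Indeed, $\theta_k,\phi_k\to1$, $\gamma(T_k)/\gamma(n)\le C\sqrt{n/(T_k+1)}$, $1/W_j(v)=O((1+v)^2)$, and $\widetilde{\mathbb E}T_i\le Bs$. So we may pass to the limit under the expectation. Since $\mathbb Ee^{-\lambda\chi_1^2/2}=p^{-1/2}$, the limit is

$$\prod_{v_i>0}p^{-1/2}\Theta(v_i)\prod_{v_i=0}\Theta(0)\le p^{-d/2}(\Lambda+\epsilon)^d,$$

by (13). The sequence of sources was arbitrary, so the bound is asymptotically uniform. The code $(1-\epsilon)Q^*+\epsilon Q^\circ$ therefore gives

$$\limsup\frac{e^{\lambda R}}{\Psi_s^d}\le(1-\epsilon)^{-\lambda}(1+2\epsilon)^{\lambda d}(\Lambda+\epsilon)^d.$$

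Let $\epsilon\to0$. ∎

### D. Proof of the Converse of Theorem 3

Let $o=\mathbf k^r$ and $G'=G-o$. By Lemma 5 in Appendix D, $G'$ is strongly connected and has spectral radius $\sigma$. The stochastic matrices $W$ that are positive exactly on its edges form a family of dimension $(kq-2k+1)-(q-1)=\Delta$.

*The sources.* Given $b\in[0,1)$, put $b_i=b$ if $i\ne o$ has an edge to $o$, and $b_i=0$ otherwise. Let $1/\zeta$ and $g$ be the Perron root and the right Perron vector of the matrix $(W_{ij}^p/(1-b_i))$.

Let $u$ be the right Perron vector of the adjacency matrix of $G'$. For $b=0$ and the maximum-entropy chain $W_{ij}=u_j/(\sigma u_i)$, we get $\zeta=\sigma^\lambda$. Fix $\rho'\in(\rho,\lambda\log\sigma)$. By continuity, there are $b>0$ and a compact $\Delta$-dimensional cube of such matrices $W$ on which $\zeta\ge e^{\rho'}$.

For $W$ in the cube and $\epsilon=e^{-\rho'n}$, define the transition probabilities on the edges of $G$ by

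$$M_{ij}=\zeta W_{ij}^p\frac{g_j}{g_i},\qquad M_{io}=b,\qquad M_{oj}=\frac\epsilon{k-1},\qquad M_{oo}=1-\epsilon\qquad(i,j\ne o).$$

The rows sum to one. The expected time to reach $o$ is bounded, so the stationary mass outside $o$ is at most $C\epsilon$. Since $m\epsilon\to0$, we have $P(X=\mathbf k^m)\to1$.

*The benchmark.* On $G'$, the matrix $A$ is diagonally similar to $\zeta^\alpha W$. Let $A_0$ be $A$ with the exits from $o$ deleted. Summing a geometric series gives $\|A_0^l\|\le C\zeta^{\alpha l}$.

Put $\beta=\max_{l\le n}\zeta^{-\alpha l}\|A^l\|$. Splitting paths at their first exit from $o$ gives $\beta\le C+Cn\epsilon^\alpha\beta$, so $\beta\le C$ for large $n$. The same splitting gives $S_n(o)\le1+C\epsilon^\alpha\zeta^{\alpha n}$. As $\epsilon\zeta^n\ge1$,

$$Z\le S_n(o)^p+C\epsilon\|A^n\|^p\le C\epsilon\zeta^n.$$

*The cost.* Consider the blocks $(1,y')$ that leave $o$ by the letter $1$ and then follow a path $y'$ in $G'$. Such a block has conditional probability at least $c\,\epsilon\zeta^nW(y')^p$, where $W(y')$ is the probability of the path under $W$. Hence

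$$\Phi(Q,P)\ge c\sum_{y'}W(y')^p\,Q(1,y'|\mathbf k^m)^{-\lambda}.\tag{15}$$

Under $W$, the variable $T_{ij}-W_{ij}T_i$ is a sum of martingale differences and has second moment at most $n$. Also, every state is visited at least $cn$ times with probability tending to one, uniformly on the cube. So the empirical transition matrix is within $Cn^{-1/2}$ of $W$ with probability at least $1/2$. Lemma 1 therefore applies to a grid of $cn^{\Delta/2}$ points of the cube, and (15) gives $R^{(r)}_\lambda(n|m)\ge\frac\Delta2\log n-C$. ∎

### E. Proof of the Achievability of Theorem 3 when $\rho>\lambda\log\sigma$

Call an event *negligible* if the supremum of its $\widetilde P$-probability over all sources is $O(n^{-a})$ for every $a$. Let $\mathcal G$ be the event that

$$|N_e-N_iM_e|\le n^{-2}N_iM_e+n^4\quad\text{for every state $i$ and every edge $e$ leaving $i$.}$$

Its complement is negligible, by Lemma 6 in Appendix E. Call $e$ *learned* if $N_e\ge n^6$, and put $\widehat M_e=N_e/N_i$. On $\mathcal G$,

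$$\widehat M_e=M_e\big(1+O(n^{-2})\big)\ \text{ if $e$ is learned},\qquad N_iM_e\le2(N_e+n^4)\ \text{ always}.\tag{16}$$

Let $Q(y|x)$ be proportional to $\prod_e\widehat M_e^{\alpha T_e}$ on the blocks that use only learned edges, and zero elsewhere. On $\mathcal G$, these blocks satisfy $\widetilde P(y|x)\le(1+C/n)Q(y|x)$. By Lemma 7 in Appendix E, the next proposition completes the proof.

**Proposition 1.** If $\rho>\lambda\log\sigma$, the event $\mathcal B$ that the block uses an unlearned edge is negligible.

*Proof.* An unlearned edge in the block has occurred fewer than $n^6+n$ times in the preceding $m'$ steps. So Lemma 6 gives $P(\mathcal B)\le e^{-\rho n+o(n)}$.

Suppose that $\widetilde P(\mathcal B)\ge n^{-a}$ along some sequence of lengths and sources. Pass to a subsequence on which every $\frac1n\log M_e$ converges in $[-\infty,0]$, and call $e$ *open* if its limit is $0$. We show that $\widetilde P(\mathcal B)$ decays exponentially, which is a contradiction. Constants may depend on the subsequence.

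*Case 1: the open edges do not strongly connect all the states.* For a large constant $J$, the blocks with more than $J$ non-open steps have weight at most $e^{-n}$. Every other block consists of at most $(J+1)q$ pieces, each inside one strong component of the open edges. Each component omits a state, so by Lemma 5 there are at most $n^C\sigma^n$ such blocks.

Choose $\beta\in(\log\sigma,\rho/\lambda)$, and split these blocks according to whether $\widetilde P(y|x)<e^{-\beta n}$. By (6) and $Z\ge1$,

$$\widetilde P(\mathcal B)\le e^{-n}+n^C\sigma^ne^{-\beta n}+e^{\lambda\beta n}P(\mathcal B).$$

All three terms decay exponentially.

*Case 2: the open edges strongly connect all the states.* The row sums of $A$ lie in $[1,k]$, so $S_l(i)\le S_{l+1}(i)\le kS_l(i)$. Prepending an open path from $i$ to $j$ then shows that $S_l(j)\le e^{o(n)}S_l(i)$, uniformly in $i,j,l$. In particular, $\widetilde P(x)\le e^{o(n)}P(x)$.

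Under $\widetilde P(\cdot|x)$, step $t$ moves from $i$ to $j$ with conditional probability

$$A_{ij}\frac{S_{n-t}(j)}{S_{n-t+1}(i)}\le e^{o(n)}A_{ij}.$$

So it is exponentially unlikely that the block uses a non-open edge.

If some open edge is unlearned in $x$, then $P(\mathcal B|x)\ge e^{-o(n)}$, because an open path of at most $q$ steps from $x_0$ traverses it. Such $x$ have total probability at most $e^{o(n)}P(\mathcal B)$ under $P$, and hence also under $\widetilde P$. ∎

### F. Proof of the Achievability of Theorem 3 when $\rho<\lambda\log\sigma$

We keep the definitions of Section IV-E.

*Three kinds of edges.* Put $\delta=\rho/(q+2)$. Choose the least $j\in\{0,\dots,q\}$ such that $[e^{j\delta n},e^{(j+1)\delta n})$ contains none of the $q$ numbers $N_i$, and let

$$F=\{i:N_i\ge e^{(j+1)\delta n}\}.$$

This set depends only on $x$, and it is nonempty for large $n$. An edge is *known* if it is learned and has both ends in $F$. It is *hidden* if both ends are outside $F$. Every other edge is a *bridge*.

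A bridge that starts in $F$ has $N_e\le\max\{n^6,e^{j\delta n}+1\}$. By (16), on $\mathcal G$ and for large $n$,

$$M_e\le e^{-\delta n/2}\quad\text{for every bridge that starts in }F.\tag{17}$$

The other bridges enter $F$, and entries alternate with exits. So there is a constant $J$ such that, on $\mathcal G$, the blocks with more than $J$ bridge steps have weight at most $e^{-n}$. We discard those blocks.

*The code.* The *header* $\eta$ of a block consists of its final state and its bridge counts. It takes boundedly many values. The *summary* $t$ lists the counts of the hidden edges and one more coordinate $t_*$, the total number of known steps.

A *circulation* is a real function on edges whose inflow equals its outflow at every state. For fixed $x$ and $\eta$, all summaries lie in one coset of

$$\mathcal V=\Big\{(z,z_*):z\text{ is a circulation on the hidden edges},\ z_*=-\sum_ez_e\Big\}.$$

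Order the coordinates so that the entries of $t$ are nondecreasing, with a fixed rule for ties. Let $I(t)$ be the set of pivots of an echelon basis of $\mathcal V$ for this order, and put

$$w(t)=\prod_{a\in I(t)}(1+t_a)^{-1/2}.$$

Lemma 8 in Appendix F shows that $\widetilde P(\eta,t|x)\le Cw(t)$ for every source.

Given $x,\eta,t$, the scaled law of the block is proportional to $\prod_{e\text{ known}}M_e^{\alpha T_e}$. Let $\widehat P(y|x,\eta,t)$ be the same law with $\widehat M$ in place of $M$. By (16), the ratio of the two laws is bounded on $\mathcal G$. So the code

$$Q(y|x)=\frac{w(t)}{\Sigma(x)}\,\widehat P(y|x,\eta,t),\qquad\Sigma(x)=\sum_{\eta,t}w(t),$$

satisfies $\widetilde P(y|x)\le C\Sigma(x)Q(y|x)$ outside a negligible event.

*The normalizer.* For each order of the coordinates, the pivot coordinates determine $t$ within its coset. Since $\sum_{u\le n}(1+u)^{-1/2}\le C\sqrt n$,

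$$\Sigma(x)\le Cn^{\frac12\dim\mathcal V}.$$

By Lemma 5, $\dim\mathcal V\le\Delta$ unless $F$ is a single state $v$ with a loop, in which case $\dim\mathcal V=\Delta+1$.

In that case the loop is learned for large $n$, so $t_*=T_{vv}$. By Lemma 9 in Appendix G, we may also discard the blocks with $\log^2n<t_*<n$. The block with $t_*=n$, if there is one, contributes at most $1$ to $\Sigma(x)$.

Another loop of $G$ is hidden, so $z_*$ is not identically zero on $\mathcal V$. Hence, for the remaining blocks, the first pivot coordinate is at most $t_*\le\log^2n$. The sum over this coordinate contributes $C\log n$ instead of $C\sqrt n$.

Thus $\Sigma(x)\le Cn^{\Delta/2}\log n$ for every $x$, and Lemma 7 completes the proof. ∎

## Appendix A: Two Bounds on Rényi Divergence

**Lemma 1.** Let $P_1,\dots,P_L$ be distributions and $E_1,\dots,E_L$ disjoint sets with $P_a(E_a)\ge1/2$. For any $Q$ of total mass at most one, $\max_a\sum P_a^pQ^{-\lambda}\ge2^{-p}L^\lambda$.

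*Proof.* Some $a$ has $Q(E_a)\le1/L$. Hölder's inequality gives $P_a(E_a)^p\le Q(E_a)^\lambda\sum P_a^pQ^{-\lambda}$. ∎

**Lemma 2.** Let $h(a,b)=a^pb^{-\lambda}-pa+\lambda b$. Suppose that $\phi_i\propto a_i\ge0$ and $\psi_i\propto b_i>0$ are distributions, with $\sum a_i\ge1$. Then

$$\lambda D_p(\phi\|\psi)\le\sum_ih(a_i,b_i).$$

Moreover, $h(a,b)\le C(\sqrt a-\sqrt b)^2$ if $a\le2b$, and $h(u^{1/p},z^{1/p})\le C(\sqrt u-\sqrt z)^2$ if $z\ge1$.

*Proof.* The function $h$ is nonnegative and homogeneous of degree one. With $\bar a=\sum a_i$ and $\bar b=\sum b_i$, the inequality $\log t\le t-1$ gives

$$\lambda D_p(\phi\|\psi)=\log\frac{\sum a_i^pb_i^{-\lambda}}{\bar a}+\lambda\log\frac{\bar b}{\bar a}\le\frac1{\bar a}\sum_ih(a_i,b_i).$$

The function $h(t,1)$ has a double zero at $t=1$, and $h(t^{1/p},1)\le t+\lambda$. So $h(t,1)/(\sqrt t-1)^2$ is bounded on $[0,2]$, and $h(t^{1/p},1)/(\sqrt t-1)^2$ is bounded on $[0,\infty)$. The last two claims follow by homogeneity. ∎

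## Appendix B: A Code for the Whole Simplex

**Lemma 3.** There is a constant $n_0$ such that, for $n\ge n_0$ and $m\ge1$, some code $Q^\circ$ satisfies

$$\Phi(Q^\circ,\theta)\le C\prod_{i\ne j}\big(1+s(1+m\theta_i)^{\alpha-1}\big)^{\lambda/2}$$

for every $\theta$, where $\theta_j$ is a largest coordinate.

*Proof.* For a letter $j$ and positive integers $g=(g_i)_{i\ne j}$, put $\theta_i'=(g_i^2/n)^{1/\alpha}$ and $\theta'_j=1-\sum_{i\ne j}\theta_i'$. Keep only the pairs $(j,g)$ with $\theta_j'>0$, and let $\psi_{j,g}$ be the distribution proportional to $(\theta'_i)^\alpha$. Define

$$\hat g_i=\sqrt s\,(N_i+1)^{\alpha/2},\qquad\ell_i=1+\sqrt s\,(N_i+1)^{(\alpha-1)/2},$$

$$Q^\circ(\cdot|x)=\frac1{k4^d}\sum_{j,g}\psi_{j,g}^n\prod_{i\ne j}\frac1{\ell_i}\Big(1+\frac{|g_i-\hat g_i|}{\ell_i}\Big)^{-2}.$$

The sum over each $g_i$ is at most $4$, so this is a code.

Given $\theta$, take $j$ as in the statement and $g_i=\lfloor\sqrt{n\theta_i^\alpha}\rfloor+1$. For $i\ne j$, the square root of $(\theta'_i)^\alpha$ exceeds that of $\theta_i^\alpha$ by at most $n^{-1/2}$. Also $\theta_j\ge1/k$ and $|\theta_j'-\theta_j|\le Cn^{-1/2}$. For $n\ge n_0$, Lemma 2 gives $D_p(\phi^n\|\psi_{j,g}^n)\le C$.

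It remains to bound the coefficient of this term. Let $u_i$ and $\xi$ be as in (11), and note that $\sqrt{n\theta_i^\alpha}=\sqrt s\,u_i^{\alpha/2}$. The inequality $|t^\alpha-1|\le|t-1|$ gives

$$\big|u_i^{\alpha/2}-(N_i+1)^{\alpha/2}\big|\le\xi\,(N_i+1)^{(\alpha-1)/2},$$

so $|g_i-\hat g_i|\le\xi\ell_i$. Since $\sqrt{u_i+1}\le\xi\sqrt{N_i+1}$, we also have $\ell_i\le\xi\bar\ell_i$, where $\bar\ell_i=1+\sqrt s\,(1+u_i)^{(\alpha-1)/2}$. The coefficient is thus at least $c\,\xi^{-3d}\prod_{i\ne j}\bar\ell_i^{-1}$. The claim follows from (8) and (11). ∎

## Appendix C: Equalizing Weights for the Poisson Kernel

The next lemma is a finite-rank form of Gagliardo's converse to the Schur test [13].

**Lemma 4.** For each $J$ there are continuous functions $w_0,\dots,w_J\ge0$ on $[0,\infty)$, decaying faster than any power, such that $\int w_jd\nu\le1$ and

$$\sum_{j\le J}K_j(v)^pw_j(v)^{-\lambda}\le\Lambda\qquad(v>0).$$

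*Proof.* Let $p'=p/\lambda$ be the conjugate exponent. For $g\in\mathbb R_{\ge0}^{J+1}$, put $\bar g=\sum_jg_jK_j$. Choose $g$ to maximize $\int\bar g^{p'}d\nu$ subject to $\sum g_j^{p'}=1$, and call the maximum $\mu$. An operator and its adjoint have the same norm, so $\mu\le\Lambda^{1/\lambda}$.

The function $\int\bar g^{p'}d\nu-\mu\sum g_j^{p'}$ is nonpositive on the orthant and vanishes at the maximizer. Its right derivatives there give

$$\int K_j\,\bar g^{1/\lambda}d\nu\le\mu g_j^{1/\lambda}.$$

In particular $g_j>0$. Take $w_j=\mu^{-1}K_j\,(\bar g/g_j)^{1/\lambda}$. Then $\int w_jd\nu\le1$, and

$$\sum_jK_j^pw_j^{-\lambda}=\mu^\lambda\sum_j\frac{g_jK_j}{\bar g}=\mu^\lambda\le\Lambda.\qquad∎$$

## Appendix D: Subgraphs of the de Bruijn Graph

Part 1 of the next lemma is classical; see [14].

**Lemma 5.**

1. At most $C\sigma^l$ paths of length $l$ avoid a given state. The graph $G-\mathbf k^r$ is strongly connected and has spectral radius $\sigma$.
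2. Let $F$ be a nonempty set of states. The circulations on $G-F$ have dimension $\Delta+1$ if $F$ is one state with a loop, and dimension at most $\Delta$ otherwise.

*Proof.* Let $a_l$ count the words of length $l$ that avoid a word $v$ of length $r$. Classify them by the first position at which they differ from $v$. For $l\ge r$ this gives

$$a_l\le(k-1)(a_{l-1}+\dots+a_{l-r}),$$

with equality for $v=\mathbf k^r$. The two growth claims follow. In $G-\mathbf k^r$, any state is reached from any other by appending $r$ ones and then the target word.

For part 2, a de Bruijn sequence [15] gives a Hamiltonian cycle of $G$. So $G-v$ is connected as an undirected graph for every $v$. It has $q-1$ states. It has $kq-2k+1$ edges if $v$ has a loop, and $kq-2k$ edges otherwise. Its circulations therefore have dimension $\Delta+1$ and $\Delta$, respectively. Deleting further states cannot raise the dimension, and deleting a second state with a loop lowers it. ∎

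## Appendix E: Negligible Events

Here and below, $\frac1n\log m\to\rho\in(0,\infty)$.

**Lemma 6.**

1. The complement of $\mathcal G$ is negligible.
2. In a stationary sequence with at most $K$ values, the probability that the current value occurs fewer than $L$ times among the preceding $m'$ values is at most $K(L+1)/m'$.

*Proof.* The successive edges taken from a given state are independent and identically distributed. By Bernstein's inequality, a binomial variable of mean $\mu$ deviates by more than $n^{-2}\mu+n^4$ with probability at most $2e^{-n^2/3}$. A union bound over $e$ and over the value of $N_i$ gives $P(\mathcal G^c)\le2kqm\,e^{-n^2/3}$. Since $\widetilde P(x)\le k^{\lambda n}P(x)$, part 1 follows.

Among $m'$ consecutive times, the event in part 2 happens at most $L+1$ times for each value. Take expectations and use stationarity. ∎

**Lemma 7.** If $L_n\ge1$ and the event $\{\widetilde P(Y|X)>L_nQ(Y|X)\}$ is negligible for some code $Q$, then $R_\lambda^{(r)}(n|m)\le\log L_n+O(1/n)$.

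*Proof.* Let $Q'$ give mass $(n+1)^{-kq}$ to each vector of edge counts, spread uniformly over the blocks with those counts. Then $\widetilde P(y|x)\le(n+1)^{kq}Q'(y|x)$ always. Insert the code $(1-\frac1n)Q+\frac1nQ'$ into (7). The negligible event contributes $O(1/n)$, and its complement contributes at most $(1-\frac1n)^{-\lambda}L_n^\lambda$. ∎

## Appendix F: Uniform Upper Bound on the Probability of a Summary

We use Whittle's formula [16] in its spanning-tree form [15]. Let $T$ be a nonnegative integer vector on the edges, whose outflow minus inflow at $i$ is $1\{i=x_0\}-1\{i=f\}$. Let $V$ be the set of states that meet its support, and suppose that $x_0\in V$. The number of paths from $x_0$ with edge counts $T$ is

$$\#(T)=\frac{\prod_iT_i!}{\prod_eT_e!}\sum_{\mathcal T}\prod_{(i,j)\in\mathcal T}\frac{T_{ij}}{T_i},\tag{18}$$

where $\mathcal T$ ranges over the spanning trees of $V$ directed toward $f$.

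**Lemma 8.** In the notation of Section IV-F, $\widetilde P(\eta,t|x)\le Cw(t)$ for every source, every $x$, every header with at most $J$ bridge steps, and every summary $t$.

*Proof.* Let $T$ be the count vector of a block, and let $z$ be an integer circulation on $G$ with $\sum_ez_e=0$ and $|z_e|\le\frac12\sqrt{T_e}$. Then $T\pm z$ have the same support as $T$, and the tree sums in (18) agree up to bounded factors. Also,

$$(T_i+z_i)!\,(T_i-z_i)!\ge T_i!^2,\qquad(T_e+z_e)!\,(T_e-z_e)!\le e^{1/2}\,T_e!^2,$$

where $z_i$ is the outflow of $z$ at $i$. For $z_e\neq0$, the second bound holds because the left side divided by $T_e!^2$ is at most $(1+2|z_e|/T_e)^{|z_e|}$.

Hence $\#(T+z)\,\#(T-z)\ge c\,\#(T)^2$. The logarithm of the weight is linear in $T$. So the inequality of arithmetic and geometric means gives

$$\widetilde P(T+z|x)+\widetilde P(T-z|x)\ge c\,\widetilde P(T|x).\tag{19}$$

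Now let $T$ have header $\eta$ and summary $t$. The known steps of a block form at most $J+1$ runs. Each run splits into simple cycles and fewer than $q$ other steps. So if $t_*\ge2(J+1)q$, some simple cycle $\mathcal C_T$ of known edges has $T_e\ge ct_*$ on all its edges.

Call $z\in\mathcal V$ *admissible* if its entries are multiples of $q!$ and $|z_a|\le c_1\sqrt{t_a}$ for every coordinate $a$. Take $c_1$ small. If $t_*<2(J+1)q$, then $z_*=0$, and we extend $z$ by zero to a circulation on $G$. Otherwise, we extend it by placing $z_*/|\mathcal C_T|$ on each edge of $\mathcal C_T$. In both cases (19) applies to the extension.

Sum (19) over $T$. There are boundedly many simple cycles, so each count vector appears on the left a bounded number of times. Thus

$$\widetilde P(\eta,t+z|x)+\widetilde P(\eta,t-z|x)\ge c\,\widetilde P(\eta,t|x).$$

Summing over $z$ shows that $\widetilde P(\eta,t|x)$ is at most $C$ divided by the number of admissible vectors.

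To count those vectors, scale the echelon basis $(z^a)_{a\in I(t)}$ so that its entries are multiples of $q!$. The entries are bounded, because $\mathcal V$ is rational and only finitely many spaces and orders occur. The vector $z^a$ is supported on coordinates $b$ with $t_b\ge t_a$. So $\sum_an_az^a$ is admissible for all integers $|n_a|\le c\sqrt{t_a}$. This gives at least $c\prod_{a\in I(t)}\sqrt{1+t_a}=c/w(t)$ admissible vectors. ∎

## Appendix G: Time Spent at a Single Frequent State

**Lemma 9.** In the notation of Section IV-F, the following event is negligible: $\mathcal G$ holds, $F$ is a single state $v$ with a loop, the block has at most $J$ bridge steps, and $\log^2n<T_{vv}<n$.

*Proof.* It suffices to fix $v$ and the set $U$ of states visited by the block, including $x_0$. Let $A_U$ be the restriction of $A$ to $U$, let $\varrho$ be its spectral radius, and put $\chi=\alpha\delta/4$.

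*Case 1: $\varrho\le e^\chi$.* The entries of $A_U$ lie in $[0,1]$. Unitary triangularization therefore gives $\|A_U^l\|\le Cn^qe^{\chi n}$ for $l\le n$. There are three possibilities for $x$.

- If $x_0=v$, the block must leave $v$. By (17), the weight of these blocks is at most $Cn^{q+1}e^{\chi n-\alpha\delta n/2}=Cn^{q+1}e^{-\chi n}$.
- If $x_0\ne v$ and $S(x)>e^{2\chi n}$, their conditional probability is at most $Cn^qe^{-\chi n}$.
- If $x_0\ne v$ and $S(x)\le e^{2\chi n}$, then $\widetilde P(x)\le e^{\delta n/2}P(x)$ and $N_{x_0}<e^{q\delta n}$. By Lemma 6, the latter event has $P$-probability at most $e^{-2\delta n+o(n)}$.

*Case 2: $\varrho>e^\chi$.* Put $l=\lfloor q^{-1}\log^2n\rfloor$, and let $g\ge0$ be a right Perron vector of $A_U$. For each $i$ with $g_i>0$, some $j$ has $(A_U^l)_{ij}\,g_j\ge\varrho^lg_i/q$. Following these choices leads to a cycle. So there are $u\in U$ and $1\le b\le q$ such that, for large $n$,

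$$(A^{bl})_{uu}\ge(\varrho^l/q)^b\ge e^{\chi l}/q.$$

Given a block in the event, delete its first $bl$ loops at $v$. This does not decrease its weight. Then insert any closed walk of length $bl$ at the first visit to $u$. The result is again a path of length $n$ from $x_0$.

The new path determines the inserted walk and the shortened path. The original block is then determined by the lengths of its at most $J+1$ stays at $v$. So if $\Omega$ is the total weight of the original blocks,

$$\Omega\,e^{\chi l}/q\le(n+1)^{J+1}S(x).$$

Their conditional probability $\Omega/S(x)$ therefore decays faster than any power of $n$. ∎

## References

[1] Q. Xie and A. R. Barron, "Minimax redundancy for the class of memoryless sources," *IEEE Trans. Inf. Theory*, vol. 43, no. 2, pp. 646–657, 1997.

[2] R. E. Krichevskiy, "Laplace's law of succession and universal encoding," *IEEE Trans. Inf. Theory*, vol. 44, no. 1, pp. 296–303, 1998.

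[3] A. Beirami and F. Fekri, "Universal compression with side information from a correlated source," arXiv:1901.03625, 2019.

[4] M. Bondaschi and M. Gastpar, "Batch universal prediction via conditional additive smoothing," arXiv:2610.41859, 2026.

[5] A. Høst-Madsen, "Bounds for learning lossless source coding," arXiv:2009.08562, 2020.

[6] Y. Han, S. Jana, and Y. Wu, "Optimal prediction of Markov chains with and without spectral gap," arXiv:2106.13947, 2021.

[7] L. L. Campbell, "A coding theorem and Rényi's entropy," *Information and Control*, vol. 8, no. 4, pp. 423–429, 1965.

[8] N. Merhav, "Universal coding with minimum probability of codeword length overflow," *IEEE Trans. Inf. Theory*, vol. 37, no. 3, pp. 556–563, 1991.

[9] R. Sundaresan, "Guessing under source uncertainty," *IEEE Trans. Inf. Theory*, vol. 53, no. 1, pp. 269–287, 2007.

[10] S. Yagli, Y. Altuğ, and S. Verdú, "Minimax Rényi redundancy," arXiv:1701.01103, 2017.

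[11] S. Arimoto, "Information measures and capacity of order $\alpha$ for discrete memoryless channels," in *Topics in Information Theory*, Colloq. Math. Soc. János Bolyai, Keszthely, 1975, pp. 41–52.

[12] Y. M. Shtarkov, "Universal sequential coding of single messages," *Problemy Peredachi Informatsii*, vol. 23, no. 3, pp. 3–17, 1987.

[13] E. Gagliardo, "On integral transformations with positive kernel," *Proc. Amer. Math. Soc.*, vol. 16, pp. 429–434, 1965.

[14] L. J. Guibas and A. M. Odlyzko, "String overlaps, pattern matching, and nontransitive games," *J. Combin. Theory Ser. A*, vol. 30, pp. 183–208, 1981.

[15] T. van Aardenne-Ehrenfest and N. G. de Bruijn, "Circuits and trees in oriented linear graphs," *Simon Stevin*, vol. 28, pp. 203–217, 1951.

[16] P. Whittle, "Some distribution and moment formulae for the Markov chain," *J. Roy. Statist. Soc. Ser. B*, vol. 17, pp. 235–242, 1955.
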